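# Unitary Branching Programs: Elementary Proofs and a Limit of Block Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Díaz Andino, Kokkou, de Oliveira Oliveira and Vadiee state that unitary branching programs of dimension $k$ need length $\Omega(n^2/(k^2\log n))$ to compute element distinctness, and attribute this to Nečiporuk's method combined with algebraic geometry. We give a short, self-contained proof of the bound $\Omega(n^2/(k^2\log^2 n))$, using only one maximization and a count of monomials. This falls short of the printed statement by a factor of $\log n$. We show that the factor cannot be recovered by treating the input blocks separately: for every fixed $k\ge5$, our bound on the number of times a block is read is optimal up to a constant. We also give a short proof of their simulation of gapped read-once programs by automata, with a better dependence on $n$.

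## 1. Introduction

Branching programs of constant width and polynomial length can simulate all circuits of logarithmic depth (Barrington, 1989), and strong lower bounds for them are hard to obtain. Díaz Andino et al. (2021) study a continuous version in which instructions are unitary matrices of unrestricted precision. We take their main theorem to be Theorem 4, the length bound $\Omega(n^2/(k^2\log n))$ for element distinctness. Their other theorems rest on Theorem 5, a simulation of gapped read-once programs by automata.

The established route to such length bounds combines the subfunction count of Nečiporuk (1966) with the sign-pattern bound of Warren (1968), whose proof uses real algebraic geometry. Extensions of Nečiporuk's method give $\Omega(n^2/\log^2 n)$ for arithmetic formulas (Turán & Vatan, 1997) and quantum formulas (Roychowdhury & Vatan, 2001). They give $\Omega(n^2/\log^4 n)$ for quantum circuits of constant treewidth (de Oliveira Oliveira, 2016).

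In Section 3 we keep Nečiporuk's count and dispense with Warren's theorem. A cruder estimate suffices, and it has a two-paragraph proof that needs no Bézout theorem, genericity argument or count of connected components. That proof borrows a device from the critical point method: adding high powers of the variables gives the critical equations a simple form (Basu et al., 2006, Chapter 12; Basu, 2014, Section 2.2.3). Its dimension count is in the spirit of the zero-pattern bound of Rónyai et al. (2001). Our contribution is to reduce the whole lower bound to these elementary steps.

**The logarithmic factor.** Our bound has $\log^2 n$ where the printed theorem has $\log n$. **We neither prove nor refute the printed bound.** Its proof is not in the main proceedings text, and we have not had access to it. To reach that bound block by block, one would have to show that each block is read $\Omega(n/k^2)$ times. Section 4 shows that this is false already for $k=5$. So either the printed exponent of the logarithm is a slip, or its proof needs more than Nečiporuk's argument on these blocks. Section 3 does not depend on Section 4.

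Section 5 proves the simulation theorem with a number of states linear in $n$. The idea is the compactness argument of Rabin (1963), which Ablayev et al. (2001; 2002) applied to quantum branching programs. We only adapt it to the present acceptance rule.

## 2. Unitary Branching Programs

All logarithms are in base 2.

**Programs.** A unitary branching program $B$ of dimension $k$ and length $l$ has indices $j_1,\dots,j_l\in\{1,\dots,n\}$ and instructions $I_1,\dots,I_l$. Each instruction assigns a matrix in $U(k)$ to each input symbol. On a string $W$ of length $n$,
$$value(B,W)=I_1[W[j_1]]\cdots I_l[W[j_l]].$$

**Acceptance.** For matrices $V,X$ with columns $v_i,x_i$, put $\mathsf{MD}(V,X)=\sum_{i=1}^k|1-\langle v_i,x_i\rangle|^2$. A program with two classes has distinct representatives $X_0,X_1\in U(k)$. It outputs the index of the one closer to its value, and ties go to class 0. Thus it outputs 1 exactly when $g(value(B,W))>0$, where
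$$g(V)=\mathsf{MD}(V,X_0)-\mathsf{MD}(V,X_1).$$
This formula makes sense for all complex matrices $V$. It is a real polynomial of degree at most 2 in the real and imaginary parts of the entries.

**Element Distinctness.** Let $q\ge2$, $m=2\log q$ and $n=qm$. Split $n$ Boolean variables into blocks $Y_1,\dots,Y_q$ of $m$ bits. The function $\delta_n$ equals 1 exactly when the $q$ blocks hold pairwise different strings.

## 3. A Near Quadratic Size Lower Bound without Algebraic Geometry

**Theorem 1.** *If a unitary branching program of dimension $k$ and length $l$ computes $\delta_n$, then each block is read by at least $(q-1)/(12k^2)$ instructions. Consequently*
$$l\ \ge\ \frac{q(q-1)}{12k^2}\ =\ \Omega\!\left(\frac{n^2}{k^2\log^2 n}\right).$$

A *sign pattern* of real polynomials $p_1,\dots,p_N$ is a vector $\sigma\in\{-1,1\}^N$ such that the inequalities $\sigma_ap_a>0$ have a common solution.

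**Lemma 2.** *Polynomials $p_1,\dots,p_N\in\mathbb R[\theta_1,\dots,\theta_v]$ whose degrees sum to at most $D$ have at most $(2D+1)^v$ sign patterns.*

*Proof.* Let $P=p_1\cdots p_N$, and pick one solution for each sign pattern. Take $\lambda>0$ so large that
$$G=\lambda P^2-\sum_{j=1}^v\theta_j^{2D+2}$$
is positive at these finitely many points. Let $\sigma$ be a sign pattern. Since $G$ tends to $-\infty$ at infinity, it attains a maximum on the closed set $\{\theta:\sigma_ap_a(\theta)\ge0\text{ for all }a\}$, say at $z_\sigma$. This maximum is positive, so $P(z_\sigma)\neq0$ and all the inequalities are strict at $z_\sigma$. Hence the points $z_\sigma$ are distinct, and each is a local maximum of $G$ in $\mathbb R^v$. On the set $Z$ of these points we therefore have
$$(2D+2)\,\theta_j^{2D+1}=\lambda\,\frac{\partial (P^2)}{\partial\theta_j}\qquad(j=1,\dots,v).$$

The right side has degree less than $2D+1$. So a monomial with an exponent above $2D$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(2D+1)^v$ monomials whose exponents are all at most $2D$. By interpolation, every real function on the finite set $Z$ is the restriction of a polynomial. These monomials thus span $\mathbb R^Z$, which gives $|Z|\le(2D+1)^v$. ∎

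*Proof of Theorem 1.* Let $B$ be the program. Choose $\eta>0$ below all positive values of $g(value(B,W))$. Then $g(value(B,W))-\eta$ is positive if $\delta_n(W)=1$ and negative otherwise.

Fix a block, and let $r$ instructions read it. Since $\delta_n$ depends on the block, $r\ge1$. Let $A_1(a),\dots,A_r(a)$ be the matrices these instructions select when the block holds $a\in\{0,1\}^m$. For variable complex $k\times k$ matrices $M_0,\dots,M_r$, put
$$p_a(M_0,\dots,M_r)=g\big(M_0A_1(a)M_1\cdots A_r(a)M_r\big)-\eta .$$
These are $q^2$ real polynomials in $v=2k^2(r+1)$ real variables, each of degree at most $2(r+1)\le v$.

Given a set $S$ of $q-1$ strings of $m$ bits, write its elements into the other blocks. Let $M_0,\dots,M_r$ be the products of the resulting runs of constant matrices, an empty run giving the identity. At this point, $p_a$ is negative for $a\in S$ and positive for $a\notin S$. Different sets give different sign patterns, so Lemma 2 yields
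$$q^{q-1}\le\binom{q^2}{q-1}\le(2q^2v+1)^v .$$
If $v<(q-1)/3$, the right side is at most $q^{3v}<q^{q-1}$, a contradiction. Hence $4k^2r\ge v\ge(q-1)/3$. Summing over the blocks and using $q\ge n/(2\log n)$ finishes the proof. ∎

## 4. A Matching Upper Bound for a Single Block

We now show that, for fixed $k\ge5$, the first assertion of Theorem 1 is optimal up to a constant factor. It suffices to treat $k=5$, since all matrices can be padded with an identity block.

**Theorem 3.** *For each block $Y_i$, some unitary branching program of dimension 5 computes $\delta_n$ and reads $Y_i$ only $O(q)=O(n/\log n)$ times.*

The construction extracts a new monomial from each single bit it reads. For $z\in\mathbb C^m$ and $a\in\{0,1\}^m$, write $z^a$ for the product of the coordinates of $z$ selected by $a$. A complex vector space of polynomials is *defined over* a field $K\subseteq\mathbb C$ if it has a basis with coefficients in $K$.

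**Lemma 4.** *Let $V\ne0$ be a space of multilinear polynomials in $\tau_1,\dots,\tau_m$, defined over $K$. Let $u_1,\dots,u_m,w_1,\dots,w_m\in\mathbb C$ be algebraically independent over $K$. Then evaluation at the points*
$$h_j=(w_1,\dots,w_j,u_{j+1},\dots,u_m),\qquad 0\le j\le m,$$
*is a linear map $V\to\mathbb C^{m+1}$ of rank at least $1+\log\dim V$.*

*Proof.* We use induction on $m$. The case $m=0$ is immediate. Let $V_c$ be the kernel on $V$ of the substitution $\tau_m=c$, and let $V'$ be the image for $c=u_m$. The substitution is given by a matrix of polynomials in $c$ over $K$, so its rank is the same at all $c$ transcendental over $K$. Thus $\dim V_{u_m}=\dim V_{w_m}$. Multilinearity gives $V_{u_m}\cap V_{w_m}=0$, and so $\dim V'\ge\frac12\dim V$.

The space $V'$ is defined over $K(u_m)$. By induction, evaluation at $h_0,\dots,h_{m-1}$ has rank at least $1+\log\dim V'$. If $V_{u_m}=0$, we are done. Otherwise $V_{u_m}$ contains a nonzero polynomial with coefficients in $K(u_m)$. It vanishes at $h_0,\dots,h_{m-1}$, but by algebraic independence not at $h_m$. The rank is then at least $2+\log\dim V'\ge1+\log\dim V$. ∎

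Choose complex numbers $\xi_1,\xi_2,\dots$ of modulus 1 that are algebraically independent over $\mathbb Q$. This is possible because the circle is uncountable. Let $z_0=(1,\dots,1)\in\mathbb C^m$. Obtain $z_t$ from $z_{t-1}$ by writing $\xi_t$ into the coordinate whose index is congruent to $t$ modulo $m$.

**Lemma 5.** *For some $L=O(q)$, any $q$ of the vectors $\Phi(a)=(z_1^a,\dots,z_L^a)$, $a\in\{0,1\}^m$, are linearly independent.*

*Proof.* Fix a set $T$ of $q$ strings. Let $V^{(e)}$ be the space of polynomials $\sum_{a\in T}\gamma_a\tau^a$ that vanish at $z_1,\dots,z_{2me}$. It is defined over $\mathbb Q(\xi_1,\dots,\xi_{2me})$, and $\dim V^{(0)}=q$. If $V^{(e)}\neq0$, Lemma 4 applies to the points $z_{2me+m},\dots,z_{2me+2m}$ and gives
$$\dim V^{(e+1)}\le\dim V^{(e)}-1-\log\dim V^{(e)} .$$
While the dimension is at least $\sqrt q$, each step lowers it by at least $m/4$. Afterwards each step lowers it by at least 1, until it is zero. So $V^{(e)}=0$ for $e=\lceil4q/m+\sqrt q\,\rceil$, whatever $T$ is. Take $L=2me=O(q)$. ∎

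The next lemma is the commutator construction of Barrington (1989).

**Lemma 6.** *For $h\ge1$, every map $\{0,1\}^h\to SU(2)$ is the value of a branching program over $SU(2)$.*

*Proof.* By concatenation, it suffices to treat a map that equals $A$ at one string and the identity elsewhere. For $h=1$ this is one instruction. For $h>1$, write $A=E^2$ with $E\in SU(2)$. Since $E$ is conjugate to $E^{-1}$ in $SU(2)$, we have $A=EQE^{-1}Q^{-1}$ for some $Q\in SU(2)$. By induction, replace $E^{\pm1}$ by a program with that value when the first $h-1$ bits match the given string, and the identity otherwise. Replace $Q^{\pm1}$ in the same way using the last bit. ∎

*Proof of Theorem 3.* Write the input as $(a,y)$, where $a$ is the content of $Y_i$. For each $y$ there is a vector $c(y)\in\mathbb C^L$ such that
$$\sum_{t=1}^Lc_t(y)\,z_t^a\ne0\iff\delta_n(a,y)=1. \tag{1}$$
Indeed, if two blocks of $y$ coincide, take $c(y)=0$. Otherwise the blocks of $y$ form a set $S$ of size $q-1$. Consider the linear functionals that vanish on $\Phi(S)$. For each $a\notin S$, those that also vanish on $\Phi(a)$ form a proper subspace, by Lemma 5. Choose $c(y)$ outside these finitely many subspaces.

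For $0<\varepsilon<1$, form the ordered product
$$U(a,y)=\prod_{t=1}^L\left[\begin{pmatrix}z_t^a/z_{t-1}^a&0\\0&1\end{pmatrix}\exp\begin{pmatrix}0&\varepsilon c_t(y)\\-\varepsilon\overline{c_t(y)}&0\end{pmatrix}\right].$$
Each diagonal factor is unitary and depends on one bit of $a$. Each exponential lies in $SU(2)$, so Lemma 6 computes it without reading $a$. Hence $U$ is the value of a program that reads $Y_i$ exactly $L$ times. Expanding in $\varepsilon$ gives
$$U_{12}=\varepsilon\sum_t c_t(y)z_t^a+O(\varepsilon^2).$$
There are finitely many inputs. By (1), for small enough $\varepsilon$ we have $|U_{12}|^2>\varepsilon^3$ exactly when $\delta_n(a,y)=1$.

It remains to express this test through $\mathsf{MD}$. Replace every matrix $A$ of the program by $(A\otimes\overline A)\oplus1$. Append the constant matrix $\mathrm{diag}(1,1,1,1,\omega)$, where $|\omega|=1$ and $\operatorname{Re}\omega=\varepsilon^3-1$, as an instruction reading a bit of $y$. The new value $V$ has $V_{11}=|U_{11}|^2=1-|U_{12}|^2$ and $V_{55}=\omega$. Let $X_0$ be the identity and $X_1=\mathrm{diag}(-1,1,1,1,-1)$. Then
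$$g(V)=-4\operatorname{Re}(V_{11}+V_{55})=4\big(|U_{12}|^2-\varepsilon^3\big),$$
so the program computes $\delta_n$. ∎

This program reads the other blocks very often, so it does not contradict the printed length bound. It does show that lower bounds proved separately for the $q$ blocks can add up to at most $O(q^2)=O(n^2/\log^2n)$.

## 5. Automata for Gapped Read-Once Programs

A program is *read-once* if its indices are distinct. For $0<\delta<1$, a program with two classes is *$\delta$-gapped* if $|g(value(B,W))|>\delta$ for every input $W$. We present symbols to the automaton in the order in which the program reads them. After inserting identity instructions, we may then assume that the indices are $1,\dots,n$.

**Theorem 7.** *Let $B$ be a $\delta$-gapped read-once unitary branching program of dimension $k$ over any finite alphabet. The set $\mathcal L$ of length-$n$ strings on which $B$ outputs 1 is accepted by a deterministic automaton with at most $(n+1)(13k^2/\delta)^{2k^2}+1$ states.*

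*Proof.* The function $|1-\alpha|^2$ is 4-Lipschitz on the unit disk. Summing over columns gives $|g(U)-g(U')|\le8\sqrt k\,\|U-U'\|_F$ for unitary $U,U'$, where $\|\cdot\|_F$ is the Frobenius norm. Cover $U(k)\subseteq[-1,1]^{2k^2}$ by at most $(13k^2/\delta)^{2k^2}$ cubes of side $\delta/(6k^2)$.

Suppose two prefixes of equal length have products $U,U'$ in one cube. Let $V$ be the product for any common completion to length $n$. Multiplication by $V$ preserves the norm, so
$$|g(UV)-g(U'V)|\le8\sqrt k\cdot\sqrt2\,k\cdot\frac{\delta}{6k^2}<2\delta .$$
By the gap, the two values have the same sign. Hence the two prefixes have the same residual language, where the residual of $w$ is $\{x:wx\in\mathcal L\}$. For each length $0,\dots,n$ there is thus at most one residual per cube, and longer strings have the empty residual. The residuals are the states of the minimal automaton for $\mathcal L$. ∎

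This automaton is consistent with every dataset that $B$ separates. For fixed $k$, its size is within the bound $(n/\delta)^{O(k^2)}$ of Theorem 5 of Díaz Andino et al. (2021).

**Reading Order.** The convention on the order is necessary. Let $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $H=\mathrm{diag}(1,-1)$. The read-once product $\prod_{i=1}^hF^{x_i}H^{y_i}$ lies in a group of order 8, so a generic $X_0$ with $X_1=-X_0$ gives a constant gap. When $x$ and $y$ have even weight, the output is $\sum_{j<i}x_iy_j \bmod 2$, up to a fixed negation. This bilinear form has rank at least $h-3$ on such strings. An automaton that reads all of $x$ before $y$ therefore needs at least $2^{h-3}$ states.

## 6. Conclusion

A near-quadratic lower bound for unitary branching programs follows from a maximization and a count of monomials. The argument gives $\Omega(n^2/(k^2\log^2n))$. For fixed $k\ge5$, no separate treatment of the blocks $Y_1,\dots,Y_q$ gives more. We leave open whether an argument that relates different blocks can reach the printed bound $\Omega(n^2/(k^2\log n))$.
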